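# From Arbitrary Measures to Orthogonal Orbits: An Optimally Robust Radon–CDT Metric on Affine and Projective Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonis, Bresch and Kutyniok proved that orthogonal orbits of the whitened Radon cumulative distribution transform separate the affine classes of planar measures with finite, positive definite covariance. An arbitrarily small fraction of outliers defeats their whitening. We construct a different whitening, whose orbits separate the affine classes, and likewise the projective classes, of all probability measures in every dimension. Let $\Delta(\mu)$ be the largest mass of a degenerate set, which in the affine case is a hyperplane. Our whitening is Lipschitz and uniformly differentiable on every total variation ball about $\mu$ of radius less than $(1-\Delta(\mu))/2$. This radius is optimal at every nondegenerate measure. We also determine exactly where a whitening with this robustness can be weakly continuous, and ours is continuous at all those measures.

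## 1 Introduction

The *Radon cumulative distribution transform* (R-CDT) records the quantile functions of the one-dimensional projections of a measure [16]. It turns the sliced Wasserstein distance [4] into an $L^2$-distance, and its inverse satisfies Hölder estimates under support or moment bounds [17, 22]. Normalized variants give affine-invariant features [2]. Sonis, Bresch and Kutyniok [18] obtained a complete invariant: after whitening by mean and covariance, two planar measures are affinely equivalent exactly when their R-CDTs lie in one orthogonal orbit. Their theorem needs second moments and a nonsingular covariance, and the resulting metric tolerates no outliers (§2.3).

Robust statistics offers other whitenings. Their *breakdown point* is the amount of contamination needed to make them degenerate. Student-type M-functionals need no moments and are smooth on a weakly open dense set [10, 15], but in $\mathbb R^d$ their breakdown point is at most $1/(d+1)$. S-estimators have optimal breakdown for samples in general position [6]. Davies constructed a linearly equivariant, locally Lipschitz, high-breakdown dispersion functional for arbitrary design distributions [7], and uniformly differentiable high-breakdown functionals on the line [8]. The closest result to ours is due to Davies and Gather [9]. They bounded the breakdown point of every equivariant scatter functional by $(1-\Delta(\mu))/2$ and attained this bound for $d=1$. For $d\ge2$ we know of no earlier functional, continuous or not, that attains it at every measure. For projective maps, Kent and Mardia [14] whiten with Tyler's estimator [20], which requires every proper subspace $V\ne\{0\}$ of $\mathbb R^{d+1}$ to have mass less than $\dim V/(d+1)$.

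We construct, for the affine and for the projective group in every dimension, a whitening with the following properties.

- The orbit characterization and the metric of [18] hold for **all** probability measures (Thms. 2 and 3).
- The whitening attains the Davies–Gather bound at **every** nondegenerate measure. It is Lipschitz and uniformly differentiable on each smaller ball (Thm. 1).
- It is weakly continuous on the largest set compatible with this robustness (Thms. 1 and 4). In the affine case a parameter trades robustness for continuity, and the continuity set is optimal for each value.

The construction lets the measure vote between pairs of candidate whitenings, once for each gap in their relative spectrum. It borrows homogeneous coordinates from [15], estimation by pairwise tests from [3], and the discounting of degenerate mass from the one-dimensional functional in [9]. The limiting argument in Lem. 3 is modelled on Furstenberg's lemma [11].

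## 2 Background and Limitation of Covariance Whitening

Let $d\ge1$ and $n=d+1$, and let $\mathbb P$ be the space of lines in $\mathbb R^n$. We identify $x\in\mathbb R^d$ with the line through $(x,1)$ and put $H_\infty=\{x_n=0\}$. A subspace of $\mathbb R^n$ is identified with the set of lines it contains.

The distance of two lines is $\min\|x\pm y\|$, taken over unit representatives. Let $\mathrm W_1,\mathrm W_2$ be the corresponding Wasserstein distances. They metrize weak convergence on the compact space $\mathcal P(\mathbb P)$ and on its subspace $\mathcal P(\mathbb R^d)$, where they are bounded by their Euclidean counterparts. With $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ we have $\mathrm W_2^2\le2\,\mathrm{TV}$.

Let $D(\mu,\nu)$ be the same supremum restricted to sets $E=\{a>0\}\cap\{b>0\}$, where $a,b$ are quadratic forms on $\mathbb R^n$. Thus $D\le\mathrm{TV}$. We put
$$\delta(\mu,\nu):=\min\{D(\mu,\nu),\mathrm W_1(\mu,\nu)\}.$$

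### 2.1 Radon Projections and the R-CDT

For a probability measure $\xi$ on a Euclidean space, the R-CDT $Q_\xi(u,\theta)$ is the $u$-quantile of $\langle\cdot,\theta\rangle_\#\xi$. The variables $u\in(0,1)$ and $\theta$ in the unit sphere carry uniform probability measures. For orthogonal $O$,
$$Q_{O_\#\xi}=O\cdot Q_\xi,\qquad\text{where}\quad (O\cdot X)(u,\theta):=X(u,O^\top\theta).$$
The transform is injective, by the Cramér–Wold argument [5, 18]. Indeed, if $Q_\xi=Q_{\xi'}$ a.e., then almost all projections agree, so the Fourier transforms agree on a dense set and hence everywhere.

For $\mu\in\mathcal P(\mathbb P)$, let $\tilde\mu$ be its symmetric lift to the unit sphere of $\mathbb R^n$. A coupling on $\mathbb P$ lifts to a coupling of equal cost, and projections are $1$-Lipschitz. Therefore
$$\|Q_{\tilde\mu}-Q_{\tilde\nu}\|_{L^2}=\mathrm{SW}_2(\tilde\mu,\tilde\nu)\le\mathrm W_2(\mu,\nu).\tag{1}$$

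### 2.2 Affine and Projective Measure Classes

We treat two settings together. Each consists of a matrix group $G$, a set of measures $\mathcal P$ and a fixed parameter $\beta$.

- **(A)** $G=\{g:|\det g|=1,\ gH_\infty=H_\infty\}$, $\ \mathcal P=\mathcal P(\mathbb R^d)$ and $\beta\in(0,\frac12]$. This group induces exactly the affine bijections of $\mathbb R^d$.
- **(P)** $G=\{g:|\det g|=1\}$, $\ \mathcal P=\mathcal P(\mathbb P)$ and $\beta=\frac12$. This group induces all projective transformations.

The class of $\mu$ is $[\mu]=\{g_\#\mu:g\in G\}$. We put $K=G\cap\mathrm O_n(\mathbb R)$. In (A), $K$ acts on $\mathbb R^d$ as $\mathrm O_d(\mathbb R)$.

Two quantities measure the degeneracy of $\mu\in\mathcal P(\mathbb P)$. In (A) they coincide:
$$\Delta(\mu)=\Theta(\mu):=\sup_{\dim H=d}\mu(H).$$
In (P) we take suprema over nonzero subspaces with $\dim V+\dim Z=n$:
$$\Delta(\mu):=\sup\mu(V\cup Z),\qquad \Theta(\mu):=\sup\tfrac12\bigl(\mu(V\cup Z)+\mu(Z)\bigr).$$
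In the plane, $\Delta$ is thus the largest mass of a line in (A), and of a line together with a point in (P). The *nondegenerate* measures form the $G$-invariant set
$$\mathcal P^*:=\{\mu\in\mathcal P:\Delta(\mu)<1\}.$$

A *splitting* (cf. [12]) is a pair $(V,Z)$ of nonzero subspaces with $V\oplus Z=\mathbb R^n$, where in (A) we require $V\subset H_\infty$. It defines the matrices
$$g_s:=s^{\dim Z}\,\mathrm{Id}_V\oplus s^{-\dim V}\,\mathrm{Id}_Z\in G,\qquad s>0.\tag{2}$$
They fix every line in $V\cup Z$ and are unbounded as $s\to0$.

**Lemma 1.** *The functions $\Delta,\Theta$ are weakly upper semicontinuous, and $|\Delta(\mu)-\Delta(\nu)|\le D(\mu,\nu)$. For $\mu\in\mathcal P$ there is a splitting with $\mu(V)+\mu(Z)=\Delta(\mu)$, and one with $\frac12\mu(V)+\mu(Z)=\Theta(\mu)$.*

*Proof.* The portmanteau theorem, applied to closed neighbourhoods of $V\cup Z$, shows that $\mu(V\cup Z)$ is jointly upper semicontinuous in $(\mu,V,Z)$. Grassmannians are compact, so the suprema are attained and upper semicontinuous. The complement of $V\cup Z$ is where the squared distances to $V$ and to $Z$ are both positive. This gives the bound by $D$.

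In (P), a maximizing pair that is not a splitting lies in a hyperplane $H$. Any line outside $H$, paired with $Z=H$, then does at least as well. In (A), we can choose a maximizing hyperplane $Z\ne H_\infty$, since $\mu(H_\infty)=0$. Take for $V$ a line in $H_\infty$ outside $Z$. ∎

A *whitening rule* is a map $\mathcal P^*\to G$, $\mu\mapsto T_\mu$, such that
$$T_{g_\#\mu}\,g\,T_\mu^{-1}\in K\qquad\text{for all }g\in G,\ \mu\in\mathcal P^*.\tag{3}$$
In (A), $T_\mu$ acts as $x\mapsto Ax+y$, and (3) says that the location $-A^{-1}y$ and the scatter $(A^\top A)^{-1}$ are affinely equivariant. Since $|\det T_\mu|=1$, a bound on $T_\mu$ also bounds $T_\mu^{-1}$.

### 2.3 Instability under Outliers

**Example 1.** Let $\mu_1,\mu_2$ have finite, positive definite covariance. Fix $\varepsilon\in(0,1)$ and put
$$\nu_{i,R}=(1-\varepsilon)\mu_i+\varepsilon\,\mathcal N(0,R^2I).$$
After scaling by $1/R$, both measures converge to $(1-\varepsilon)\delta_0+\varepsilon\,\mathcal N(0,I)$ as $R\to\infty$, in the Euclidean Wasserstein-2 distance. Hence the distance of $[\nu_{1,R}]$ and $[\nu_{2,R}]$ in the metric of [18] tends to zero, however small $\varepsilon$ is.

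One cannot repair this by asking for weak continuity everywhere. Let $F$ be an affine-invariant, weakly continuous map from $\mathcal P^*$ to a metric space, and form $\nu_{i,R}$ from any $\mu_1,\mu_2\in\mathcal P^*$. Then $F(\nu_{1,R})$ and $F(\nu_{2,R})$ have the same limit as $R\to\infty$. Also $F(\nu_{i,R})\to F(\mu_i)$ as $\varepsilon\to0$, uniformly in $R$. So $F$ is constant. A similar obstruction for curves appears in [1].

## 3 Self-Whitening by Pairwise Comparison

Let $\mathcal S$ be the set of symmetric positive definite $n\times n$ matrices of determinant one. We write $p(x)=x^\top px$ and $g\cdot p=g^{-\top}pg^{-1}$. For $p,q\in\mathcal S$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $p^{-1}q$.

With $\operatorname{dist}(p,q)^2=\sum_i\log^2\lambda_i$, the space $\mathcal S$ is a complete, simply connected manifold of nonpositive curvature. The group $G$ acts by isometries and so preserves the Riemannian volume $\mathrm dp$. We use two standard facts about such manifolds [13, 19].

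- The function $\operatorname{dist}^2$ is smooth, and its Hessian in either variable is at least twice the metric tensor.
- For a compactly supported probability density $w$, the function $p\mapsto\int\operatorname{dist}(p,q)^2w(q)\,\mathrm dq$ has exactly one critical point, the *barycenter*. It lies in every closed ball containing the support.

### 3.1 Comparing Two Candidates

For $k\in\{1,\dots,d\}$ and a subspace $V$, put
$$r_k:=\sqrt{\lambda_k/\lambda_{k+1}},\qquad \tau_k:=\sqrt{\lambda_k\lambda_{k+1}},\qquad s_p(x,V):=\min_{v\in V}\frac{p(x-v)}{p(x)}.$$
The *vote* of $x\in\mathbb P$ for $p$ against $q$ is
$$f_V(x):=\min\Bigl\{\Bigl(1-\tau_k\frac{p(x)}{q(x)}\Bigr)_+,\ r_k\,s_p(x,V)\Bigr\}\in[0,1].$$
Points of $V$ cast no vote. For $V=\{0\}$ the second entry has no effect.

In (P), every triple $(p,q,k)$ is called *inner*. In (A), it is called inner if
$$\tau_k\,(q^{-1})_{nn}\le(p^{-1})_{nn}.\tag{4}$$
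Let $\sigma_p$ be the probability measure on $k$-dimensional subspaces that is invariant under the isometries of $p$. For $\nu\in\mathcal P(\mathbb P)$ define
$$U^k_\nu(p,q):=\begin{cases}-\dfrac{\beta}{r_k}\log\displaystyle\int\exp\Bigl(-r_k\int f_V\,\mathrm d\nu\Bigr)\mathrm d\sigma_p(V)&\text{if $(p,q,k)$ is inner},\\[3mm](1-\beta)\displaystyle\int f_{\{0\}}\,\mathrm d\nu&\text{otherwise}.\end{cases}$$
We call $\beta$, respectively $1-\beta$, the *weight* of the triple. The first expression is a smoothed minimum over $V$, so it discards the subspace that supplies the most votes.

The reversed triple $(q,p,n-k)$ has parameters $r_k$ and $1/\tau_k$. Hence at least one of the two triples is inner, and their weights sum to at most one. The *advantage* of $p$ over $q$ is
$$t_\nu(p,q):=\sum_{k=1}^d(\log r_k)\,t^k_\nu(p,q),\qquad t^k_\nu(p,q):=U^k_\nu(p,q)-U^{n-k}_\nu(q,p).$$

**Lemma 2.**

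i) *$t_\nu$ is Borel, $t_\nu(q,p)=-t_\nu(p,q)$, and $t_{g_\#\nu}(g\cdot p,g\cdot q)=t_\nu(p,q)$ for $g\in G$.*

ii) *$|t^k_\nu|\le1$ and $|t^k_\nu-t^k_{\nu'}|\le D(\nu,\nu')$. For $p,q$ in a compact set, $|\int f_V\,\mathrm d(\nu-\nu')|\le C\,\delta(\nu,\nu')$ uniformly in $V$.*

iii) *For an inner triple,*
$$0\le U^k_\nu(p,q)-\beta\min_{\dim V=k}\int f_V\,\mathrm d\nu\le\frac{1+n^2\log(3r_k^2)}{r_k}.$$

*Proof.* i) Both expressions defining $U^k_\nu$ are continuous in $(p,q)$, and (4) is a closed condition. Antisymmetry follows by reversing the triples. The action of $g$ preserves the $\lambda_i$ and carries $f_V,\sigma_p$ to $f_{gV},\sigma_{g\cdot p}$. In (A), it multiplies both sides of (4) by $g_{nn}^2$.

ii) For $0<u<1$, the set $\{f_V>u\}$ is given by two strict quadratic inequalities. Integration over $u$ yields $|\int f_V\,\mathrm d(\nu-\nu')|\le D(\nu,\nu')$. The smoothed minimum is monotone and commutes with adding constants. So $U^k_\nu$ lies between zero and its weight, and changes by at most its weight times $D$. For $p,q$ in a compact set, the $f_V$ are uniformly Lipschitz on $\mathbb P$, which gives the bound by $\mathrm W_1$.

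iii) The lower bound is immediate. Let $\Pi_V$ be the $p$-orthogonal projection onto $V$. Then $|f_V-f_{V'}|\le r_k\|\Pi_V-\Pi_{V'}\|$, in the operator norm of $p$. By a volume comparison, the Grassmannian is covered by at most $(1+2/\rho)^{n^2}$ of its own $\rho$-balls. These all have the same $\sigma_p$-measure, which is therefore at least $(1+2/\rho)^{-n^2}$. Restrict the outer integral to the ball of radius $\rho=r_k^{-2}$ about a minimizer. ∎

The next lemma is the main step: a bounded candidate wins the vote at every large spectral gap. Put
$$m(\nu):=\begin{cases}\min\{\beta(1-\Delta(\nu))-\nu(H_\infty),\ 1-\beta-\Delta(\nu)\}&\text{in (A)},\\ \frac12-\Theta(\nu)&\text{in (P)}.\end{cases}$$

**Lemma 3.** *Fix $k$. Let $(p_j)$ be bounded in $\mathcal S$, and let $r_k(p_j,q_j)\to\infty$.*

i) *If $\nu_j\to\nu$ weakly in $\mathcal P(\mathbb P)$, then $\liminf_j t^k_{\nu_j}(p_j,q_j)\ge m(\nu)$.*

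ii) *If $\nu\in\mathcal P$, then $\liminf_j t^k_\nu(p_j,q_j)\ge\beta(1-\Delta(\nu))$.*

*Proof.* For ii), set $\nu_j=\nu$. By Lem. 2 iii) we may replace the smoothed minima by minima. Let $V_j$ be a minimizer in $U^k_{\nu_j}(p_j,q_j)$ if the triple is inner, and $V_j=\{0\}$ otherwise.

Choose linear coordinates $y$, depending on $j$, with $p_j=\sum y_i^2$ and $q_j=\sum\lambda_iy_i^2$. Put $Z_j=\{y_1=\dots=y_k=0\}$. Pass to a subsequence that realizes the lower limit, along which $p_j$ converges, $V_j\to V$ and $Z_j\to Z$, and along which neither the triple nor its reverse changes type. Denote their weights by $\omega,\omega'$.

Since $\lambda_k/\tau_k=r_k$, we have
$$\frac{q_j(x)}{\tau_k\,p_j(x)}\ge r_k\,s_{p_j}(x,Z_j)\longrightarrow\infty$$
uniformly on compact subsets of $\mathbb P\setminus Z$. Thus the votes $f_{V_j}$ for $p_j$ tend to $1$ uniformly on compact sets disjoint from $V\cup Z$. Every vote for $q_j$ is at most $(1-q_j/(\tau_kp_j))_+$, so it eventually vanishes on each compact set disjoint from $Z$. The portmanteau theorem gives
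$$\liminf_j U^k_{\nu_j}(p_j,q_j)\ge\omega\bigl(1-\nu(V\cup Z)\bigr),\qquad \limsup_j U^{n-k}_{\nu_j}(q_j,p_j)\le\omega'\nu(Z).\tag{5}$$

*Case 1: setting (P).* Here $\omega=\omega'=\frac12$ and $\dim V+\dim Z=n$. The difference of the two bounds in (5) is at least $\frac12-\Theta(\nu)$.

*Case 2: setting (A), and $(p_j,q_j,k)$ is not inner.* Here $V=\{0\}$, $\omega=1-\beta$ and $\omega'=\beta$. The difference is $1-\beta-\nu(Z)\ge1-\beta-\Delta(\nu)$.

*Case 3: setting (A), and $(p_j,q_j,k)$ is inner.* Write $x_n=\sum c_iy_i$, so that $(q_j^{-1})_{nn}=\sum c_i^2/\lambda_i$. By (4),
$$\sum_{i>k}c_i^2\le\lambda_{k+1}(q_j^{-1})_{nn}\le\frac{(p_j^{-1})_{nn}}{r_k}\longrightarrow0.$$
On $Z_j$ we have $x_n^2\le p_j(x)\sum_{i>k}c_i^2$. Hence $Z\subset H_\infty$. As $\omega=\beta$ and $\omega+\omega'\le1$, the difference is at least $\beta(1-\Delta(\nu))-\nu(H_\infty)$.

This proves i). It also proves ii) in Case 3, because then $\nu(H_\infty)=0$.

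For ii) in Cases 1 and 2, note that the reversed triple is inner. We may therefore use the limit subspace $Z$ itself in its minimum. The corresponding votes for $q_j$ vanish on $Z$ and tend to zero off $Z$. The measure is now fixed, so dominated convergence gives $U^{n-k}_\nu(q_j,p_j)\to0$. The first bound in (5) is at least $\beta(1-\Delta(\nu))$. ∎

For $\mu\in\mathcal P^*$ we consider two kinds of convex sets $\mathcal U\subset\mathcal P$.

- **(a)** $\mathcal U=\{\nu\in\mathcal P:D(\mu,\nu)\le\varepsilon\}$, where $0\le\varepsilon<\beta(1-\Delta(\mu))$. It contains the total variation ball of the same radius.
- **(b)** $\mathcal U$ is a sufficiently small closed $\mathrm W_1$-ball of positive radius about $\mu$, provided $\Theta(\mu)<1-\beta$.

**Proposition 1.** *Let $\mathcal U$ be as in (a) or (b). Then $\mathcal U\subset\mathcal P^*$. Moreover, there is $\eta>0$ such that, for every compact $B\subset\mathcal S$ and some $C_B$,*
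$$t_\nu(p,q)\ge\eta\operatorname{dist}(p,q)-C_B\qquad(\nu\in\mathcal U,\ p\in B,\ q\in\mathcal S).\tag{6}$$

*Proof.* We first find $\eta_0\in(0,1)$ such that $\liminf_j t^k_{\nu_j}(p_j,q_j)\ge2\eta_0$ whenever $\nu_j\in\mathcal U$, $(p_j)$ is bounded and $r_k(p_j,q_j)\to\infty$.

In (a), Lems. 2 ii) and 3 ii) give this with $2\eta_0=\beta(1-\Delta(\mu))-\varepsilon$. By Lem. 1, $\Delta\le\Delta(\mu)+\varepsilon<1$ on $\mathcal U$.

In (b), $m(\mu)>0$ and $m$ is lower semicontinuous. Choose the radius so that $m\ge m(\mu)/2=:2\eta_0$ on the corresponding closed ball of $\mathcal P(\mathbb P)$. That ball is compact, so Lem. 3 i) applies along subsequences. Also $m>0$ forces $\Delta<1$, where in (P) we use $\Delta\le2\Theta$.

It follows that for each $B$ there is $\Gamma\ge1$ with $t^k_\nu(p,q)\ge\eta_0$ whenever $\nu\in\mathcal U$, $p\in B$ and $r_k\ge\Gamma$. Since $|t^k_\nu|\le1$,
$$t_\nu(p,q)\ge\eta_0\sum_k\log r_k-2d\log\Gamma.$$
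Finally, $\sum_k\log r_k=\frac12\log(\lambda_1/\lambda_n)\ge\operatorname{dist}(p,q)/(2\sqrt n)$, because $\prod_i\lambda_i=1$. ∎

### 3.2 The Whitening Map

Let $\psi(t)=te^{-1/t}$ for $t>0$, and $\psi(t)=0$ otherwise. This function is smooth and convex, with $\psi(t)\ge t-1$. For $\nu\in\mathcal P^*$, define a loss and a weight on $\mathcal S$ by
$$L_\nu(q):=\int_{\mathcal S}\psi\bigl(t_\nu(p,q)\bigr)\,\mathrm dp,\qquad w_\nu(q):=\psi\bigl(\ell_\nu-L_\nu(q)\bigr),$$
where the number $\ell_\nu$ is determined by $\int w_\nu\,\mathrm dq=1$. Let $p_\nu$ be the barycenter of $w_\nu$. The *whitening map* $T_\nu$ is the upper triangular matrix with positive diagonal and $T_\nu^\top T_\nu=p_\nu$. It belongs to $G$ in both settings.

**Theorem 1.** *The map $\nu\mapsto T_\nu$ is a well-defined whitening rule on $\mathcal P^*$. For each $\mathcal U$ as in (a) or (b), there are a constant $C$ and Borel functions $\phi_\nu:\mathbb P\to\mathbb R^{n\times n}$ with $\|\phi_\nu\|\le C$ such that, for all $\nu,\nu'\in\mathcal U$,*
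$$\|T_\nu\|\le C,\qquad\|T_{\nu'}-T_\nu\|\le C\,\delta(\nu,\nu'),$$
$$\Bigl\|T_{\nu'}-T_\nu-\int\phi_\nu\,\mathrm d(\nu'-\nu)\Bigr\|\le C\,\delta(\nu,\nu')^2.$$

*Proof.* Every measure in $\mathcal P^*$ lies in a set of type (a), so it suffices to work on one $\mathcal U$. All constants below are uniform on $\mathcal U$.

*Existence.* Let $B_0$ be the closed ball of volume one about $I$. Integrating (6) over $p\in B_0$ gives
$$L_\nu(q)\ge\eta\operatorname{dist}(I,q)-C.\tag{7}$$
If $q$ lies in a compact set $B$, antisymmetry and (6) give $t_\nu(p,q)\le0$ once $\operatorname{dist}(p,q)\ge C_B/\eta$. For such $q$, the integral defining $L_\nu(q)$ thus runs over a fixed compact set. In particular, $L_\nu$ is uniformly bounded on $B$.

By (7), the function $\ell\mapsto\int\psi(\ell-L_\nu)\,\mathrm dq$ is finite and continuous. It vanishes at $0$ and is strictly increasing where it is positive. It is at least $1$ at
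$$M:=2+\sup\{L_\nu(q):\nu\in\mathcal U,\ q\in B_0\}.$$
So $\ell_\nu\in(0,M]$ exists and is unique. By (7), all $w_\nu$ are supported in one closed ball $B_1$. Hence $p_\nu\in B_1$, and $T_\nu$ is bounded.

*Equivariance.* Lem. 2 i) and the invariance of volume give $L_{g_\#\nu}(g\cdot q)=L_\nu(q)$. Therefore $w_{g_\#\nu}(g\cdot q)=w_\nu(q)$ and $p_{g_\#\nu}=g\cdot p_\nu$. The last identity says that $T_{g_\#\nu}\,g\,T_\nu^{-1}$ is orthogonal, which is (3).

*Derivatives.* Put $\nu_u=(1-u)\nu+u\nu'\in\mathcal U$ for $u\in[0,1]$, and $\delta=\delta(\nu,\nu')$. Call a quantity *tame* if it is smooth in $u$ and its $j$-th derivative is bounded by $C_j\delta^j$ for each $j\ge0$, uniformly in all other variables.

By Lem. 2 ii), the affine functions $u\mapsto\int f_V\,\mathrm d\nu_u$ are tame for $p,q$ in a compact set. There $r_k$ is bounded, and the argument of the logarithm in $U^k_{\nu_u}$ lies in $[e^{-r_k},1]$. The type of a triple does not depend on $u$. By the chain rule and differentiation under the integral, $t_{\nu_u}(p,q)$ is tame on compact sets. Hence so is $L_{\nu_u}(q)$ for $q\in B_1$.

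The number $\ell_{\nu_u}$ is the unique solution of $\int_{B_1}\psi(\ell-L_{\nu_u})\,\mathrm dq=1$. Convexity gives $\psi(t)\le M\psi'(t)$ for $t\le M$. So the $\ell$-derivative of the left side is at least $1/M$ at the solution. By the implicit function theorem, $\ell_{\nu_u}$ and $w_{\nu_u}$ are tame.

In a global chart of $\mathcal S$, the barycenter is the unique solution of
$$\int_{B_1}\nabla_p\operatorname{dist}(p,q)^2\,w_{\nu_u}(q)\,\mathrm dq=0.$$
At a critical point the coordinate and Riemannian Hessians agree. Since the solution stays in $B_1$, the $p$-derivative of the left side is uniformly invertible there. The implicit function theorem shows that $p_{\nu_u}$ is tame. The Cholesky factorization is smooth, so $T_{\nu_u}$ is tame.

In each step, the first derivative at $u=0$ arises from the numbers $\int f_V\,\mathrm d(\nu'-\nu)$ by finite sums and integrals over fixed compact sets. The coefficients are bounded and do not depend on $\nu'$. By Fubini's theorem, the derivative of $T_{\nu_u}$ at $0$ is $\int\phi_\nu\,\mathrm d(\nu'-\nu)$ for a uniformly bounded $\phi_\nu$. Taylor's formula on $[0,1]$ gives both estimates. ∎

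For example, take (A) with $\beta=\frac12$, and a sample of $N$ points of which at most $h<N$ lie on any hyperplane. Location and scatter stay in a compact set when fewer than $(N-h)/2$ points are replaced arbitrarily. No general position assumption is needed.

## 4 Complete Characterization of Affine and Projective Classes

We first extend the whitening to degenerate measures.

**Proposition 2.** *One can choose $T_\mu\in G$ for $\mu\in\mathcal P\setminus\mathcal P^*$ so that $\mathcal W[\mu]:=(T_\mu)_\#\mu$ has the following property on all of $\mathcal P$. If $\nu\in[\mu]$, then $\mathcal W[\nu]=O_\#\mathcal W[\mu]$ for some $O\in K$.*

*Proof.* On $\mathcal P^*$ the property follows from (3).

In (A), let the support of $\mu$ have an affine hull of dimension $e<d$. Map this hull onto $\mathbb R^e\times\{0\}$ by an affine bijection of $\mathbb R^d$. If $e=0$, the result is $\delta_0$. Otherwise the image is nondegenerate in $\mathbb R^e$ by Lem. 1, and we whiten it there, leaving the other coordinates fixed. Equivalent measures give results that differ by an element of $\mathrm O_e(\mathbb R)\subset\mathrm O_d(\mathbb R)$.

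In (P), write the linear span of the support as a direct sum $E_1\oplus\dots\oplus E_l$ of nonzero subspaces whose union carries $\mu$, with $l$ maximal. Each $E_i$ has positive mass. By maximality, no splitting of $E_i$ carries $\mu|_{E_i}$.

This decomposition is unique up to order. Indeed, let $(F_j)$ be another one. Then $\mu|_{E_i}$ is carried by the independent subspaces $E_i\cap F_j$. If none of them equalled $E_i$, a splitting of $E_i$ would carry $\mu|_{E_i}$. So each $E_i$ lies in some $F_j$, and conversely.

By Lem. 1 and Thm. 1, applied within $E_i$, the normalized restriction of $\mu$ determines an inner product on $E_i$ up to a positive factor, equivariantly under linear isomorphisms. For $\dim E_i=1$ this is trivial. Choose $T_\mu\in G$ so that it maps the $E_i$, by multiples of isometries, onto mutually orthogonal subspaces.

If $\nu=g_\#\mu$, then $T_\nu gT_\mu^{-1}$ maps each $T_\mu E_i$ onto $T_\nu gE_i$ by a multiple of an isometry. Removing these multiples does not change the action on the lines that carry $\mathcal W[\mu]$. The resulting isometry extends to an orthogonal map of $\mathbb R^n$. ∎

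The *robustly whitened R-CDT* of $\mu\in\mathcal P$ and its orbit are
$$X_\mu:=Q_{\widetilde{\mathcal W[\mu]}}\in L^2\bigl((0,1)\times\mathbb S^d\bigr),\qquad\mathfrak O(X_\mu):=\{O\cdot X_\mu:O\in K\}.$$
The lift ensures $|X_\mu|\le1$, so no moments are required.

**Theorem 2.** *Let $d\ge1$. In both settings, all $\mu,\nu\in\mathcal P$ satisfy*
$$\mathfrak O(X_\mu)=\mathfrak O(X_\nu)\iff\nu\in[\mu].$$
*In (A), the same holds for the $\mathrm O_d(\mathbb R)$-orbits of the unlifted transforms $Q_{\mathcal W[\mu]}$, regarded as measurable functions up to null sets.*

*Proof.* We follow the final step of [18]. If $\nu\in[\mu]$, then Prop. 2 gives $X_\nu=O\cdot X_\mu$ for some $O\in K$. Conversely, if $X_\nu=O\cdot X_\mu$, then injectivity of the R-CDT gives $\mathcal W[\nu]=O_\#\mathcal W[\mu]$. Hence $\nu=(T_\nu^{-1}OT_\mu)_\#\mu$. The same argument applies to the unlifted transforms. ∎

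For $d=2$ in (A), this is the characterization of [18] with the new whitening and with both hypotheses on the measures removed. Completeness alone could be had by choosing one representative of each class. What makes the invariant useful is its stability, to which we now turn.

## 5 A Robust Metric on Classes

Define
$$d_G([\mu],[\nu]):=\min_{O\in K}\|X_\mu-O\cdot X_\nu\|_{L^2}.$$

**Theorem 3.** *The function $d_G$ is a metric on $\mathcal P/G$. For each $\mathcal U$ as in (a) or (b), there is a constant $C$ with*
$$d_G([\nu],[\nu'])\le C\,\mathrm W_2(\nu,\nu')\le C\sqrt{2\,\mathrm{TV}(\nu,\nu')}\qquad(\nu,\nu'\in\mathcal U).\tag{8}$$
*On $\{\mu\in\mathcal P:\Theta(\mu)<1-\beta\}/G$, it induces the quotient of the weak topology.*

*Proof.* By (1), the map $O\mapsto O\cdot X_\nu$ is continuous, so the minimum over the compact group $K$ is attained. Symmetry and the triangle inequality hold because $K$ acts by isometries. By Thm. 2, $d_G$ is well defined and vanishes only for equal classes.

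For $T,T'$ in a bounded subset of $G$ and unit vectors $x,y$, the lines through $Tx$ and $T'y$ are at distance at most $C(\|x-y\|+\|T-T'\|)$. Hence (1) and Thm. 1 give
$$\|X_\nu-X_{\nu'}\|_{L^2}\le C\bigl(\mathrm W_2(\nu,\nu')+\|T_\nu-T_{\nu'}\|\bigr)\le C'\,\mathrm W_2(\nu,\nu').$$

By (8) for sets of type (b), the quotient map is $d_G$-continuous on $\{\Theta<1-\beta\}$. Conversely, $\mu\mapsto Q_{\tilde\mu}$ is a continuous injection of the compact space $\mathcal P(\mathbb P)$, so its inverse is continuous. If $d_G([\nu_j],[\mu])\to0$, then suitable representatives $(O_j)_\#\mathcal W[\nu_j]$ therefore converge weakly to $\mathcal W[\mu]$. ∎

**Corollary 1.** *Let $\mu_1,\dots,\mu_c\in\mathcal P^*$, $c\ge2$, lie in distinct classes, and put $\gamma=\min_{i\ne j}d_G([\mu_i],[\mu_j])>0$. There is $\varepsilon_0>0$ such that $\mathrm{TV}(\nu,\mu_i)\le\varepsilon_0$ implies*
$$d_G([g_\#\nu],[\mu_i])<\tfrac\gamma2<d_G([g_\#\nu],[\mu_j])\qquad(g\in G,\ j\ne i).$$
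*If all $\Theta(\mu_i)<1-\beta$, the same holds with $\mathrm W_2$ in place of $\mathrm{TV}$. In (A), this can always be arranged by taking $\beta$ small.*

*Proof.* Combine (8) with the triangle inequality. ∎

**Corollary 2.** *Let $\mu_N$ be the empirical measure of $N$ independent samples from any $\mu\in\mathcal P^*$. Then $d_G([\mu_N],[\mu])\to0$ almost surely, and $\sqrt N\,(T_{\mu_N}-T_\mu)$ has a centered Gaussian limit.*

*Proof.* The sets defining $D$ form a Vapnik–Chervonenkis class. Hence $D(\mu_N,\mu)$ tends to zero almost surely and is of order $N^{-1/2}$ in probability [21]. Also $\mathrm W_2(\mu_N,\mu)\to0$ almost surely, so (8) gives the first claim. For the second, use the expansion in Thm. 1 and the central limit theorem for the bounded function $\phi_\mu$. ∎

## 6 Optimality

The domain $\mathcal P^*$ of Thm. 1 cannot be enlarged. If $\Delta(\mu)=1$, then by Lem. 1 an unbounded family (2) fixes $\mu$, which contradicts (3).

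The next theorem shows that the radius in (a) is optimal for $\beta=\frac12$, and that the condition in (b) is optimal for every $\beta$. Part i) is the argument of Davies and Gather [9], which we repeat in our notation.

**Theorem 4.** *Let $T'$ be any whitening rule.*

i) *For every $\mu\in\mathcal P^*$, $T'$ is unbounded on the closed total variation ball of radius $(1-\Delta(\mu))/2$ about $\mu$.*

ii) *Suppose that, for each $\mu'\in\mathcal P^*$, $T'$ is bounded on all total variation balls about $\mu'$ of radius less than $\beta(1-\Delta(\mu'))$. Then $T'$ is unbounded on every weak neighbourhood of every $\mu\in\mathcal P^*$ with $\Theta(\mu)\ge1-\beta$.*

*In particular, the rule of Thm. 1 is weakly continuous at $\mu\in\mathcal P^*$ if and only if $\Theta(\mu)<1-\beta$.*

*Proof.* Let $g_s$ be as in (2). By (3), $T'$ cannot stay bounded along both $\nu_s$ and $(g_s^{-1})_\#\nu_s$ as $s\to0$, for any family $\nu_s\in\mathcal P^*$.

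For a splitting $(V,Z)$, write $\mu=\mu_V+\mu_Z+\mu_R$ for the restrictions to $V$, to $Z$ and to the rest. Denote their masses by $a,b,c$. Since $\mu\in\mathcal P^*$, we have $c>0$.

i) Choose the splitting with $a+b=\Delta(\mu)$, and put
$$\nu_s=\mu_V+\mu_Z+\tfrac12\bigl(\mu_R+(g_s)_\#\mu_R\bigr).$$
Then $\nu_s\ge\mu/2$, so $\nu_s\in\mathcal P^*$. Moreover, $\mathrm{TV}(\mu,\nu_s)\le c/2$ for all $s$, and $(g_s^{-1})_\#\nu_s=\nu_{1/s}$. Both families thus lie in the ball.

ii) Fix a weakly open set $\mathcal O\subset\mathcal P(\mathbb P)$ containing $\mu$. Choose the splitting with $a/2+b=\Theta(\mu)$. In (A) we have $a=0$, and in (P) we have $\beta=\frac12$. In either case $\Theta(\mu)\ge1-\beta$ gives $c\le\beta(b+c)$, and so $b>0$. Mixing $\mu$ with a small amount of $\mu_Z/b$ keeps it in $\mathcal O\cap\mathcal P^*$ and increases $b/c$. We may therefore assume
$$c<\beta(b+c)=\beta(1-a).$$

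Let $\pi$ be the projection onto $Z$ along $V$. It is continuous on $\mathbb P\setminus V$, and there $g_s\to\pi$ pointwise as $s\to0$. Choose a measure $\xi$ of mass $b$ with a density on $\mathbb P$, so close weakly to $\mu_Z$ that $\mu_V+\pi_\#\xi+\mu_R\in\mathcal O$. This is possible by the continuous mapping theorem. Then
$$\nu_s:=\mu_V+(g_s)_\#\xi+\mu_R\in\mathcal O\cap\mathcal P^*$$
for all small $s$.

Put $\mu'=\mu_V+(1+c/b)\xi$. Since $\xi$ vanishes on proper subspaces, $\Delta(\mu')\le a$. Also $(g_s^{-1})_\#\nu_s=\mu_V+\xi+(g_s^{-1})_\#\mu_R$, so
$$\mathrm{TV}\bigl((g_s^{-1})_\#\nu_s,\mu'\bigr)\le c<\beta\bigl(1-\Delta(\mu')\bigr).$$
By hypothesis, $T'$ is bounded along $(g_s^{-1})_\#\nu_s$. It is therefore unbounded along $\nu_s$.

The last assertion follows from ii) and Thm. 1. ∎

## 7 Conclusion

Orthogonal orbits of a whitened R-CDT characterize affine and projective equivalence for all probability measures in all dimensions. On nondegenerate measures, one whitening combines the optimal breakdown point, uniform differentiability below it, and the largest possible set of weak continuity. The resulting metric differs from that of [18], as Example 1 shows it must. Our constants come from compactness, and the whitening involves integrals over a matrix space. Explicit constants and an efficient implementation remain open.
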